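\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{booktabs,array}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Short Regret Proof for Bandit Data-Driven Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit data-driven optimization, one part of the cost of an intervention is predicted from features and another part is learned by trial. Shi, Wu, Ghani and Fang designed the PROOF algorithm for this problem. Their main theorem bounds its regret by $\tilde O(n\sqrt{dmT})$ for $n$ individuals, $T$ rounds, $m$ features and $d$-dimensional actions. We give a short, self-contained proof that rests on one orthogonal projection, one determinant bound and one scalar Gaussian integral. For the unmodified algorithm it yields regret $\tilde O(nd\sqrt T+\sqrt{ndmT})$, in expectation and with high probability, with no condition on the covariance of the features. This implies the stated rate whenever $d=\tilde O(m)$. An example shows that the stated rate is false outside that range, where our bound is the correction.
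\end{abstract}

\section{Introduction}
\label{sec:intro}

An organization that acts on predictions faces two estimation problems at once. It must learn how outcomes depend on features, and it must discover the costs that its model leaves out. \citet{shi2022} formalized this as bandit data-driven optimization. Their algorithm, PROOF, handles the first problem by regression and the second by optimism. Their main result, Theorem~4 of the complete version, states that PROOF with ordinary least squares (OLS) has regret $\tilde O(n\sqrt{dmT})$.

Much of the work behind that theorem lies in two results imported from \citet{dani2008}, one of which is a delicate application of Freedman's inequality to bounded noise. The regression is analyzed separately, assuming either Gaussian features or a lower bound on the eigenvalues of the sample covariance.

We prove the theorem from scratch using two observations. First, one round raises the squared error of the bandit estimate by at most $\eta^2$ minus a square, where $\eta$ is that round's noise. After exponentiation, $\eta^2$ cancels the Gaussian density, and a scalar Gaussian integral remains. Second, the regret of a round is bounded, so we never need to control the OLS error itself. It suffices to control $1-h$ times that error, where $h$ is the leverage of the new feature vector. This product can be read off from one row of a projection matrix.

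The statement needs one correction. In quoting Theorem~6 of \citet{dani2008}, \citet{shi2022} write the feature dimension $m$ where the action dimension $d$ belongs. The bandit term is therefore $nd\sqrt T$. This does not affect their rate when $d=\tilde O(m)$, which covers all of their experiments. Section~\ref{sec:dims} shows that the rate fails otherwise. Thus we recover the theorem on the whole range of dimensions where it is true.

\section{Related Work}
\label{sec:related}

We know of no later proof written for PROOF itself. The natural comparison is the original argument with each component replaced by its shortest later treatment. We discuss these components in turn and summarize them in Table~\ref{tab:related}.

The closest work on the bandit component is that of \citet{dani2008}. From them we take the optimism inequality, the determinant bound, and the idea of following the squared error one round at a time. Their recursion discards a negative quadratic term. Keeping that term completes a square and makes Freedman's inequality unnecessary.

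The standard route today is the method of mixtures \citep{delapena2009,abbasi2011,lattimore2020}. \citet{kirschner2025} give a particularly short version through the ratio of prior to posterior, and \citet{chen2026} derive related bounds from the regret of online regression. The process $U_t$ in our proof is, up to a constant, the known Gaussian mixture martingale, so the resulting tail bound is not new. The saving is in the derivation, which needs no prior, integral over $\R^d$, rank-one inverse formula or maximal inequality. The mixture method also covers sub-Gaussian noise, whereas we use the Gaussian noise that the model specifies.

On the regression side, averaging leverage scores over an exchangeable sample goes back at least to \citet{forster2002}; see also \citet{mourtada2022}. Closest to us, \citet{mvz2021} combine it with the classical leave-one-out formula to analyze truncated least squares for arbitrary features. Our identity~\eqref{eq:loo} is a form of that formula, and the boundedness of the regret takes the place of truncation. For the high-probability bound we borrow the idea of using exchangeability backwards in time from \citet{adenali2023}.

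\begin{table}[t]
\centering
\small
\begin{tabular}{@{}L{2.1cm}L{3.9cm}L{3.9cm}L{3.3cm}@{}}
\toprule
\textbf{Step} & \textbf{Original proof and the results it cites} & \textbf{Later tools} & \textbf{This paper}\\
\midrule
Confidence ball & Rank-one inverse update, truncated martingale, Freedman's inequality & Mixture over $\R^d$, Fubini's theorem, Ville's inequality & Cauchy--Schwarz, one scalar integral, Markov's inequality\\
\midrule
OLS error & Inverse Wishart moments or an eigenvalue assumption & Pseudoinverses, leave-one-out analysis of a truncated predictor & One projection and its trace\\
\midrule
Sum of widths & Determinant bound & The same & The same\\
\bottomrule
\end{tabular}
\caption{The tools used at each step of the regret analysis.}
\label{tab:related}
\end{table}

\section{Bandit Data-Driven Optimization}
\label{sec:model}

We use the linear model of \citet[Section~4]{shi2022}. The action set $W$ is a compact subset of the unit ball of $\R^d$ that spans $\R^d$. Features $x\in\R^m$ are drawn from an arbitrary distribution $D_x$ with $\|x\|\le K_X$. The label of $x$ is $c=Fx+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I_d)$. Action $w$ costs $c^\top w+\mu^\top w+\eta$ with $\eta\sim\mathcal N(0,\sigma^2)$. The parameters $F$ and $\mu$ are unknown, $\sigma>0$, and all features and noise variables are independent.

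The learner starts with $n_0\ge0$ labeled examples. In round $t$ it sees features $x_i^t$ and chooses actions $w_i^t$ for individuals $i=1,\dots,n$. It then observes each label and each cost, and hence also $y_i^t=\mu^\top w_i^t+\eta_i^t$. Regret is measured by
\[
r_i^t=\max_{w\in W}\,(Fx_i^t+\mu)^\top(w_i^t-w),\qquad
\hat R_T=\sum_{t=1}^T\sum_{i=1}^n r_i^t,\qquad R_T=\E\hat R_T .
\]
\citet{shi2022} define regret as the expectation $R_T$ but state their theorem with high probability. We bound both $R_T$ and $\hat R_T$.

Let $M=\max_{w\in W}|\mu^\top w|$ and $K=2(\|F\|K_X+M)$, so that $0\le r_i^t\le K$. The notation $O(\cdot)$ treats $\sigma$, $M$ and $K$ as constants, and $\tilde O(\cdot)$ also hides logarithmic factors. Vector norms are Euclidean, $\|F\|$ is the operator norm, and $\|v\|_A^2=v^\top Av$.

\section{Algorithm and Regret Analysis}
\label{sec:theory}

We analyze one individual $i$ at a time and drop that index, writing $x_t$, $w_t$, $r_t$ and so on. The prediction is $\hat c_t=\hat F_tx_t$, where $\hat F_t$ is any OLS solution on the data of all individuals before round $t$. The proofs are collected in Appendix~\ref{app:proofs}.

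\subsection{With Exactly Known Objectives}

Suppose first that $\mu=0$ and the learner minimizes $\hat c_t^\top w$. Then $r_t\le2\|\hat c_t-Fx_t\|$, and also $r_t\le K$. The first bound is poor when $x_t$ is unlike the training data, so we average the two with a weight that detects this.

Form the matrix whose rows are $x_t$ followed by the training features. It has $N_t=n_0+n(t-1)+1$ rows. Let $H$ be the orthogonal projection onto its column space, and put
\[
h_t=H_{11}\in[0,1],\qquad \xi_t=(1-h_t)(\hat c_t-Fx_t),\qquad
P=\sum_{t=1}^T\bigl(Kh_t+2\|\xi_t\|\bigr).
\]
The number $h_t$ is the \emph{leverage} of $x_t$. Averaging the two bounds with weights $1-h_t$ and $h_t$ gives $\sum_t r_t\le P$. The next lemma bounds $P$ for any $\mu$ and any choice of actions.

\begin{lemma}
\label{lem:ols}
We have
\[
\E P\le(K+2\sigma\sqrt d)\sum_{t=1}^T\min\bigl(1,\sqrt{m/N_t}\bigr)
\le(K+2\sigma\sqrt d)\bigl(1+2\sqrt{mT/n}\bigr).
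\]
Moreover, for $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
\[
P\le\Bigl(K+2\sigma\sqrt{2d\log(2dT/\delta)}\Bigr)
\sqrt{T\bigl(\tfrac mn\log_2(eT)+\log_2(2/\delta)\bigr)}.
\]
\end{lemma}

If $n_0\ge n$, as in the original analysis, then $N_t>nt$ and the first inequality gives $R_T=O(\sqrt{ndmT})$. This is Theorem~1 of \citet{shi2022}.

\subsection{PROOF: The Main Theorem}

Algorithm~\ref{alg:proof} restates PROOF with its original initialization and radius. A \emph{barycentric spanner} is a basis $b_1,\dots,b_d\in W$ in which every $w\in W$ has coordinates in $[-1,1]$. Any basis in $W$ of maximal absolute determinant is one, by Cramer's rule. Ties are broken by a fixed measurable rule.

\begin{algorithm}[t]
Fix $\gamma\in(0,1)$ and a barycentric spanner $b_1,\dots,b_d$. Let $A_1=\sum_jb_jb_j^\top$ and $\hat\mu_1=0$.\\
\For{$t=1,\dots,T$}{
Observe $x_t$ and compute the OLS prediction $\hat c_t$ from the shared dataset.\\
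Let $\beta_t=\max\bigl(128d\log t\,\log\frac{nt^2}{\gamma},\ (\frac83\log\frac{nt^2}{\gamma})^2\bigr)$ and $B_t=\{\nu:\|\nu-\hat\mu_t\|_{A_t}^2\le\beta_t\}$.\\
Choose $(w_t,\nu_t)\in W\times B_t$ to minimize $(\hat c_t+\nu)^\top w$.\\
Play $w_t$, observe $c_t$ and $y_t$, and store $(x_t,c_t)$ for later rounds.\\
Let $A_{t+1}=A_t+w_tw_t^\top$ and $\hat\mu_{t+1}=A_{t+1}^{-1}\sum_{\tau\le t}y_\tau w_\tau$.
}
\caption{\textsc{PROOF} \citep{shi2022}, as run for each of the $n$ individuals}
\label{alg:proof}
\end{algorithm}

Let $s_t=w_t^\top A_t^{-1}w_t$ and $t_0=\exp((M^2+3\sigma^2)/128)$. The constant $t_0$ appears because the radius $\beta_t$ is not scaled by $M$ or $\sigma$. It is below $2$ when $M,\sigma\le4$.

\begin{lemma}
\label{lem:ball}
(a) For all $t$, $\prod_{\tau<t}(1+s_\tau)\le t^d$.
(b) For all $t\ge t_0$, $\mathbb P(\mu\notin B_t)\le\gamma/(nt^2)$.
\end{lemma}

We now repeat the averaging of the previous subsection, using the leverage $s_t/(1+s_t)$ of the action together with the leverage $h_t$ of the feature.

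\begin{lemma}
\label{lem:regret}
Let $Q=Kd\log(T+1)+2\sqrt{\beta_T\,dT\log(T+1)}$. On every run of Algorithm~\ref{alg:proof},
\[
\sum_{t=1}^Tr_t\le K\cdot\#\{t\le T:\mu\notin B_t\}+P+Q .
\]
\end{lemma}

Summing over the individuals gives the main result.

\begin{theorem}
\label{thm:main}
PROOF with OLS satisfies
\[
R_T=\tilde O\bigl(nd\sqrt T+\sqrt{ndmT}\bigr),
\]
and $\hat R_T$ obeys a bound of the same order with probability at least $1-\gamma$. The dependence on $1/\gamma$ is polylogarithmic. In particular, both bounds are $\tilde O(n\sqrt{dmT})$ when $d=\tilde O(m)$.
\end{theorem}

We need neither $n>m$ nor an invertible design. Boundedness of the features is used only through $r_t\le K$. For unbounded features, the high-probability bound therefore holds with $K$ replaced by $2M+2\max_{t,i}\|Fx_i^t\|$. For the Gaussian features considered in Lemma~8 of \citet{shi2022}, this quantity grows only like $\sqrt{\log(nT)}$.

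\subsection{When Actions Have More Dimensions than Features}
\label{sec:dims}

Lower bounds for linear bandits \citep{dani2008,rusmevichientong2010} suggest that the term $nd\sqrt T$ cannot be removed. For PROOF this can be checked directly.

\begin{proposition}
\label{prop:lower}
Fix $\gamma$. For every $m\ge1$ and $d\ge5$ there is an instance with $n=n_0=2$, $\sigma=M=1$, $K=2$ and $T=d^2$ on which
\[
\hat R_T\ge(1-4/d)\,nd\sqrt T=(1-4/d)\sqrt{d/m}\cdot n\sqrt{dmT}
\]
with probability tending to $1$ as $d\to\infty$, uniformly in $m$.
\end{proposition}

Hence the rate $\tilde O(n\sqrt{dmT})$ fails, both in expectation and with high probability, once $d/m$ exceeds every power of $\log d$. For $m=1$ the instance also satisfies the extra hypotheses of the original analysis, since $n>m$ and the sample second moment of the features is $1$.

\section{Conclusion}

The regret of PROOF is controlled by two leverages. That of the features is small by exchangeability. That of the actions is small on average by a determinant bound, which also supplies the confidence ball after one scalar integral. We have not treated the variant of PROOF for interventions that change the label distribution, which is a different algorithm with a separate exploration phase.

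\appendix

\section{Omitted Proofs in the Main Text}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ols}]
Fix $t$. Let $z_1=x_t$, and let $z_2,\dots,z_{N_t}$ be the training features, with labels $Fz_j+\epsilon_j$. Give $z_1$ the label $\hat c_t$. Since $\hat F_t$ fits this extra point exactly, it is still an OLS solution on the enlarged sample. Fitted values are obtained by applying $H$ to the labels, and $H$ fixes the columns of the feature matrix. Therefore
\[
\hat c_t=h_t\hat c_t+\sum_{j\ge2}H_{1j}(Fz_j+\epsilon_j),
\qquad
Fx_t=h_tFx_t+\sum_{j\ge2}H_{1j}Fz_j .
\]
Subtracting gives
\begin{equation}
\label{eq:loo}
\xi_t=\sum_{j\ge2}H_{1j}\epsilon_j .
\end{equation}
We have $\sum_jH_{1j}^2=(H^2)_{11}=h_t$. So, given the features, each coordinate of $\xi_t$ is a centered Gaussian of variance at most $\sigma^2h_t$.

Permuting the i.i.d.\ vectors $z_j$ permutes the diagonal of $H$, whose sum is $\operatorname{rank}H\le m$. Hence, for every bounded function $G\ge0$ of the features that is invariant under these permutations,
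\begin{equation}
\label{eq:exch}
\E[h_tG]\le\frac m{N_t}\,\E G .
\end{equation}

\emph{Expectation.} By $h_t\le1$ and Jensen's inequality, $\E[Kh_t+2\|\xi_t\|]\le(K+2\sigma\sqrt d)\sqrt{\E h_t}$. Now \eqref{eq:exch} with $G=1$ gives the first inequality. The second follows from $N_t>n(t-1)$ and $\sum_{k\le T}k^{-1/2}\le2\sqrt T$.

\emph{High probability.} All of $z_1,\dots,z_{N_t}$ are training features in every round after $t$, and a leverage does not depend on the order of the training features. So \eqref{eq:exch} applies to $G=\prod_{t<\tau\le T}(1+h_\tau)$. Using it for $t=2,\dots,T$ in turn, and $2^h\le1+h\le 2$ on $[0,1]$, we get
\[
\E\,2^{\sum_th_t}\le\E\prod_{t=1}^T(1+h_t)\le2\prod_{t=2}^T\Bigl(1+\frac m{N_t}\Bigr)\le2(eT)^{m/n}.
\]
By Markov's inequality, $\sum_th_t\le\frac mn\log_2(eT)+\log_2(2/\delta)$ except with probability $\delta$. By a union bound over $dT$ Gaussian coordinates, $\|\xi_t\|\le\sigma\sqrt{2dh_t\log(2dT/\delta)}$ for all $t\le T$ except with probability $\delta$. The claim follows from $\sum_th_t\le\sum_t\sqrt{h_t}\le\sqrt{T\sum_th_t}$.
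\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
(a) Let $S$ have columns $b_1,\dots,b_d$, so that $A_1=SS^\top$. Every $w\in W$ has $w^\top A_1^{-1}w=\|S^{-1}w\|^2\le d$. Thus $A_1^{-1}A_t$, whose eigenvalues are positive, has trace at most $td$. Since $\det A_{\tau+1}=(1+s_\tau)\det A_\tau$, the AM--GM inequality gives $\prod_{\tau<t}(1+s_\tau)=\det(A_1^{-1}A_t)\le t^d$.

(b) Completing the square shows that
\[
L_t(\nu):=\|\nu\|_{A_1}^2+\sum_{\tau<t}(y_\tau-\nu^\top w_\tau)^2=\min L_t+\|\nu-\hat\mu_t\|_{A_t}^2 .
\]
We must bound $Z_t:=\|\mu-\hat\mu_t\|_{A_t}^2=L_t(\mu)-\min L_t$. Put $g_t=(\hat\mu_t-\mu)^\top w_t$. For every $\nu$ we have $\eta_t-g_t=(y_t-\nu^\top w_t)+(\nu-\hat\mu_t)^\top w_t$, so by Cauchy--Schwarz,
\[
\frac{(\eta_t-g_t)^2}{1+s_t}\le(y_t-\nu^\top w_t)^2+\|\nu-\hat\mu_t\|_{A_t}^2=L_{t+1}(\nu)-\min L_t .
\]
Minimizing over $\nu$ and using $L_{t+1}(\mu)=L_t(\mu)+\eta_t^2$, we obtain
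\[
Z_{t+1}-Z_t\le\eta_t^2-\frac{(\eta_t-g_t)^2}{1+s_t}.
\]
Let $\E_t$ denote expectation given the history up to and including the choice of $w_t$. This history determines $Z_t$, $g_t$ and $s_1,\dots,s_t$, and is independent of $\eta_t$. The term $\eta_t^2$ cancels the exponent in the density of $\eta_t$, leaving
\[
\E_t\,e^{(Z_{t+1}-Z_t)/(2\sigma^2)}
\le\frac1{\sqrt{2\pi}\,\sigma}\int_{\R}\exp\Bigl(-\frac{(u-g_t)^2}{2\sigma^2(1+s_t)}\Bigr)du=\sqrt{1+s_t}.
\]
Hence the mean of $U_t=e^{Z_t/(2\sigma^2)}\prod_{\tau<t}(1+s_\tau)^{-1/2}$ does not increase with $t$. Also $Z_1=\sum_j(\mu^\top b_j)^2\le dM^2$. By part (a) and Markov's inequality,
\[
\mathbb P(Z_t>\beta_t)\le e^{-\beta_t/(2\sigma^2)}\,t^{d/2}\,\E U_t
\le\exp\Bigl(\frac{dM^2+\sigma^2d\log t-\beta_t}{2\sigma^2}\Bigr).
\]
If $t\ge t_0$, then $t\ge2$, so $\ell:=\log(nt^2/\gamma)\ge\max(1,\log t)$ and
\[
\beta_t\ge(M^2+3\sigma^2)\,d\ell\ge dM^2+\sigma^2d\log t+2\sigma^2\ell .
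\]
The probability is therefore at most $e^{-\ell}=\gamma/(nt^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
A round with $\mu\notin B_t$ contributes at most $K$. Suppose $\mu\in B_t$, and let $w_t^*$ be an optimal action. The choice of $(w_t,\nu_t)$ gives $(\hat c_t+\nu_t)^\top w_t\le(\hat c_t+\mu)^\top w_t^*$. Since $\|w_t-w_t^*\|\le2$ and $\|\mu-\nu_t\|_{A_t}\le2\sqrt{\beta_t}$,
\[
r_t\le(Fx_t-\hat c_t)^\top(w_t-w_t^*)+(\mu-\nu_t)^\top w_t
\le2\|\hat c_t-Fx_t\|+2\sqrt{\beta_ts_t}.
\]
Let $\lambda_t=s_t/(1+s_t)$. Give this bound weight $(1-h_t)(1-\lambda_t)$, and give the bound $r_t\le K$ the remaining weight, which is at most $h_t+\lambda_t$. As $(1-\lambda_t)\sqrt{s_t}\le\sqrt{\lambda_t}$ and $\beta_t\le\beta_T$,
\[
r_t\le\bigl(Kh_t+2\|\xi_t\|\bigr)+\bigl(K\lambda_t+2\sqrt{\beta_T\lambda_t}\bigr).
\]
Over all $t\le T$, the first bracket sums to $P$. Lemma~\ref{lem:ball}(a) gives $\sum_t\lambda_t\le\sum_t\log(1+s_t)\le d\log(T+1)$, so by Cauchy--Schwarz the second bracket sums to at most $Q$.
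\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ count the pairs $(i,t)$ with $t_0\le t\le T$ for which $\mu$ lies outside the ball of individual $i$. By Lemma~\ref{lem:ball}(b), $\E J\le\gamma\sum_{t\ge2}t^{-2}\le2\gamma/3$. Write $P_i$ for the sum $P$ of individual $i$. Lemma~\ref{lem:regret} gives
\[
\hat R_T\le K(nt_0+J)+nQ+\sum_{i=1}^nP_i ,
\]
where $Q=\tilde O(d\sqrt T)$ because $\beta_T=\tilde O(d)$. Taking expectations and using Lemma~\ref{lem:ols},
\[
R_T\le K(nt_0+1)+nQ+(K+2\sigma\sqrt d)\bigl(n+2\sqrt{nmT}\bigr)
=\tilde O\bigl(nd\sqrt T+\sqrt{ndmT}\bigr).
\]
For the second claim, apply Lemma~\ref{lem:ols} to each individual with $\delta=\gamma/(6n)$. With probability at least $1-2\gamma/3-2n\delta=1-\gamma$, we have both $J=0$ and $\sum_iP_i=\tilde O(\sqrt{ndmT}+n\sqrt{dT})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $W=\{e_1,\dots,e_d\}$ be the standard basis, $\mu=-e_1$ and $F=0$. Let every feature equal one fixed unit vector of $\R^m$. Then $\hat c_t$ is the average of the past labels, and every action other than $e_1$ has regret $1$. Also $A_t=\operatorname{diag}(a_1,\dots,a_d)$, where $a_j-1$ counts the individual's earlier plays of $e_j$. PROOF plays an $e_j$ that minimizes
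\[
(\hat c_t+\hat\mu_t)_j-\sqrt{\beta_t/a_j}.
\]

Let $\ell=\log d$. All noise coordinates lie in $[-\ell,\ell]$ except with probability at most $4(d^2+1)(d+1)e^{-\ell^2/2}$, which tends to $0$. On this event $|(\hat c_t+\hat\mu_t)_j|\le2\ell+1$ for all $j$ and all $t\le T$.

Suppose that $a_1\ge4d$ in some round $t\le d^2$. Then $t\ge d$, so $\beta_t\ge256d\ell^2$. Since $\sum_ja_j=d+t-1$, some $j\ne1$ has $a_j\le d$. Therefore
\[
\sqrt{\beta_t/a_j}-\sqrt{\beta_t/a_1}\ge\tfrac12\sqrt{\beta_t/d}\ge8\ell>2(2\ell+1),
\]
and $e_1$ is not played in that round. Each individual thus plays $e_1$ at most $4d$ times, so $\hat R_T\ge n(d^2-4d)=(1-4/d)\,nd\sqrt T$.
\end{proof}

\end{document}
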